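# Time-dependent orienteering with a bounded ratio of travel times: the threshold e/(e−1)

Claude

*Autonomous unpublished manuscript*

**Abstract**

In time-dependent orienteering, a traveler must visit as many distinct sites as possible by a deadline, and the duration of a trip depends on when it begins. Waiting and passing through a site again are allowed. Let $k$ bound the ratio of the longest travel time to the shortest. For $n$ sites, Fomin and Lingas gave a $(2+\varepsilon)$-approximation running in time $n^{O(k^2/\varepsilon)}$.

For every fixed $k$, we give a deterministic polynomial-time algorithm with ratio $\frac{e}{e-1}-\Omega(1/k^2)<1.582$. We also obtain ratio $\frac{e}{e-1}+\varepsilon$ in time $2^{O(k/\varepsilon)}$ times a polynomial in the size of the table of travel times. Unless P = NP, no constant below $\frac{e}{e-1}$ is achievable for all fixed $k$. Unless NP ⊆ BPP, the improvement on $\frac{e}{e-1}$ for a given $k$ is at most $O((\log k)/k)$.

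*Key words:* time-dependent orienteering, approximation algorithms, randomized rounding, hardness of approximation

## 1 Introduction

The *orienteering* problem asks for a tour of limited duration through as many sites as possible. In *time-dependent orienteering* (TDO), introduced by Fomin and Lingas [12], the time needed to go from one site to another varies with the moment of departure. The tour is open in *path*-TDO and closed in *cycle*-TDO. In the *rooted* versions, some sites are compulsory.

Two applications described in [12] are intercepting moving targets and scheduling tasks whose durations depend on their starting times. As in [12], we study instances whose longest and shortest travel times differ by a factor of at most $k$.

### 1.1 Main results

An algorithm has *guarantee* $\gamma$, or *ratio* $1/\gamma$, if it always visits at least $\gamma$ times the optimal number of sites. Put $\alpha=1-1/e$. Let $n$ be the number of sites and $N$ the size of the input, in which travel times are tabulated. A tour may wait and may repeat sites, but each site counts once.

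We prove the following for path-TDO and cycle-TDO.

* Ratio $\frac e{e-1}+\varepsilon$ is achievable deterministically in time $2^{O(k/\varepsilon)}N^{O(1)}$ (Theorem 7). This improves both the ratio and the dependence on $k$ in [12]. For fixed $\varepsilon$, the time stays polynomial up to $k=O(\log n)$.
* Guarantee $\alpha+\Omega(1/k^2)$ is achievable deterministically in time $2^{O(k^3)}N^{O(1)}$ (Theorem 8).
* For each $\varepsilon>0$ there is a fixed $k$ for which guarantee $\alpha+\varepsilon$ is NP-hard. Unless NP ⊆ BPP, the best polynomial-time guarantee for each fixed $k\ge2$ is at most $\alpha+O((\log k)/k)$ (Theorem 11).

Thus, if NP ⊄ BPP, the best polynomial-time guarantee is $1-1/e+k^{-\Theta(1)}$ as $k$ grows. Both algorithms also handle any fixed number of roots.

### 1.2 Related results

To our knowledge, $2+\varepsilon$ [12] was the best ratio known to be achievable in polynomial time for every fixed $k$. Without a bound on $k$, one can apply submodular orienteering to the time-expanded graph. This gives a logarithmic ratio, in quasi-polynomial time by Chekuri and Pál [7] and in polynomial time by Belgi and Nutov [4].

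For time-independent orienteering, Chekuri, Korula and Pál [6] obtained ratio $2+\varepsilon$ in undirected graphs. Zhao and Xiao [18] obtained a constant ratio in directed graphs, and showed that with time windows no constant ratio is possible unless P = NP.

The closest algorithm to ours is the $(\frac e{e-1}+\varepsilon)$-approximation of Chuzhoy, Ostrovsky and Rabani [8] for job interval selection. It cuts time into blocks and rounds a configuration linear program independently in each block. Fleischer et al. [11] analyze such programs for general separable assignment. Theorem 7 combines this scheme with shifting [15] and color-coding [1].

The guarantee $1-1/e$ has been exceeded for generalized assignment [10], throughput maximization [2,16] and geometric coverage [5], using structure that arbitrary travel times lack. Theorem 8 instead exploits random fluctuations of the rounded solution. In this it resembles the algorithms of Håstad [14] and Barak et al. [3] for constraint satisfaction with bounded degree. An additional obstacle here is that each local change of route may cost about $k$ sites.

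Our lower bounds start from Feige's construction for maximum coverage [9]. The new step is to arrange its sets in time so that changing from one set to another gains little.

## 2 Formal definition of TDO

An instance has a set $S$ of $n$ sites and a deadline $t$. Time is discrete. After scaling, the *moments* are $0,1/L,2/L,\dots,t$ for a positive integer $L$. For sites $a\ne b$ and a moment $\tau$, the input lists the duration $l(a,b,\tau)$ of the *leg* from $a$ to $b$ that starts at $\tau$. It is a multiple of $1/L$ in $[1,k]$, and we take $k$ to be an integer.

A *tour* starts at any site at moment 0, consists of legs and waiting periods, and ends by $t$. It is *closed* if it ends at its first site. Its *value* is the number of distinct sites on it. We write OPT for the optimum of unrooted path-TDO.

If a direct leg is never slower than a detour, repeated sites can be skipped, so forbidding them changes nothing. The tours in [12] are written without repetitions, but the analysis there (inequality (4)) uses that any subset of the sites of a tour can be visited in the same time interval. Allowing repetitions ensures this. We make no claim for instances in which repetitions are forbidden and shortcuts can be slower.

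A *visit* is a pair $(a,\tau)$ of a site and a moment. Write $(a,\tau)\to(b,\tau')$ if a traveler who is at $a$ at moment $\tau$ can be at $b$ at moment $\tau'$. This relation is transitive and computable in polynomial time. A *route* is a set of visits forming a chain under $\to$. It is *simple* if no site occurs twice. Three properties are immediate.

(P1) Every subset of a route is a route.

(P2) If $\tau'\ge\tau+k$, then $(a,\tau)\to(b,\tau')$ for all $a,b$.

(P3) A simple route has at most $w$ visits in a half-open interval of integer length $w$.

Let $\operatorname{val}(R)$ be the number of distinct sites of a route $R$. Every route extends to a tour, and the first visits of a tour to its sites form a simple route. So it suffices to work with routes. In expressions such as $a\in A$ or $|A\cap B|$, a simple route stands for its set of sites.

## 3 Main procedures and algorithms

We begin with an exact subroutine for short routes.

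**Lemma 1** *Given an integer $r$, a time interval and rational site weights, one can find a maximum-weight simple route with at most $r$ visits in that interval in time $2^{O(r)}$ times a polynomial in the input length. Within the same time, one can solve path- or cycle-TDO with a fixed number of roots exactly if the optimum is at most $r$.*

PROOF. By [1], one can construct within this time a family of $2^{O(r)}\log n$ colorings of $S$ with $r$ colors such that every set of at most $r$ sites gets distinct colors in some coloring. For each coloring, use dynamic programming over routes with distinct colors. A state consists of the last visit and the set of colors used, and transitions follow $\to$.

For a closed tour, try every first visit $(a,0)$ and require that the last visit can reach $(a,t)$. For roots, give each root a private additional color and require these colors. ∎

Fix an integer $W>k$. For a shift $s\in\{0,\dots,W-1\}$, the *frames* are those intervals
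$$[s+jW,\ s+(j+1)W-k),\qquad j\in\mathbb Z,$$
that contain a moment. By (P2), a union of routes, one from each frame, is a route.

Consider the following linear program. It has a variable $z_{F,A}\ge0$ for each frame $F$ and each simple, possibly empty, route $A$ in $F$.
$$\max\sum_{F,A}|A|z_{F,A}\quad\text{subject to}\quad \sum_Az_{F,A}=1\ \ \text{for all }F,\qquad \sum_F\sum_{A\ni a}z_{F,A}\le1\ \ \text{for all }a .$$

**Procedure** *Relax*$(W)$

INPUT: An instance and an integer $W>k$.

OUTPUT: Frames and a distribution on routes in each frame.

1. Solve the linear program for every shift.
2. Return the frames and the solution with the largest value $V$.

Separation for the dual program asks for a route $A$ in a given frame maximizing $\sum_{a\in A}(1-\beta_a)$, where the $\beta_a$ are the dual variables of the sites. By (P3), Lemma 1 solves this with $r=W$. The ellipsoid method [13] therefore implements *Relax* in time $2^{O(W)}N^{O(1)}$ and gives a solution of polynomial support.

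Each moment lies outside the frames for exactly $k$ shifts. Restricting an optimal simple route to the frames and averaging over the shifts gives
$$V\ge(1-k/W)\,\mathrm{OPT}.\tag{1}$$

From now on, $A_F$ is a random route with distribution $z_{F,\cdot}$. These routes are independent, and $R=\bigcup_FA_F$.

We improve $R$ by resampling pieces of it. A *division* splits the frames into *cells* of length at most $w$. We use two kinds.

* In the *coarse* division, the cells are the frames and $w=W$. No moment is marginal.
* A *fine* division is given by an integer $w\ge2k$ and a grid $s'+w\mathbb Z$, where $s'\in\{0,\dots,w-1\}$. Its cells are the nonempty intersections of frames with the intervals $[g,g+w)$, for grid points $g$. A moment is *marginal* if it lies in $[g-k,g+k)$ for some grid point $g$.

For a cell $c$ in a frame $F$, let $A_c$ be the part of $A_F$ in $c$.

**Procedure** *Switch*

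INPUT: The output of *Relax* and a division.

OUTPUT: A route.

1. Sample $R$.
2. For each cell $c$, sample an independent copy $B_c$ of $A_c$. Delete its visits at marginal moments to obtain $B'_c$.
3. Let $G_c$ be the increase in $\operatorname{val}(R)$ caused by replacing $A_c$ alone with $B'_c$. Put $G_c=0$ if there is no increase.
4. Independently for all cells, replace $A_c$ with $B'_c$ with probability $G_c/(2w)$.

By (P3), $G_c\le w$. To see that the output is a route, take two consecutive visits in it. Either they belong to the same $A_F$, or they belong to the same $B'_c$, or they are at least $k$ apart. In each case (P1) or (P2) applies. Lemma 3 below makes the procedure deterministic.

**Algorithm** *SwitchPath*

INPUT: An instance of path-TDO.

OUTPUT: A tour.

1. Run *Relax*$(W)$ with $W=2^{39}k^3$.
2. Run the deterministic version of *Switch* on the coarse division and on all fine divisions with $w=2^{12}k^2$.
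3. Return a tour through the best route found.

## 4 Approximation analysis

For a frame or cell $J$ and sites $a,b$, possibly equal, define
$$x_J(a)=\Pr[a\in A_J],\qquad p_J(a,b)=\Pr[a,b\in A_J],\qquad d_J(a,b)=x_J(a)x_J(b).$$
The matrix $\kappa_J=p_J-d_J$ is a covariance matrix, so it is positive semidefinite. All products of matrices below are entrywise. Summing over frames, put
$$y(a)=\sum_Fx_F(a),\qquad\sigma(a)=\sum_Fx_F(a)^2,\qquad p=\sum_Fp_F,\qquad d=\sum_Fd_F.$$
All their values lie in $[0,1]$, and $\sum_ay(a)=V$. The analysis depends on two quantities:
$$\Delta=\sum_a\bigl(\sigma(a)+y(a)(1-y(a))\bigr),\qquad M=\sum_{a,b}p(a,b)^2 .$$

If $\Delta$ is large, $R$ already beats $\alpha V$ in expectation. If $M$ is large, many pairs of sites tend to occur together, and we gain by resampling whole frames. If both are small, the fluctuations within cells of length $\Theta(k^2)$ pay for the marginal visits. The next four lemmas make this precise.

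**Lemma 2** $\mathbb E\operatorname{val}(R)\ge\alpha V+\Delta/7$.

PROOF. Fix a site and omit it from the notation. Since $1-x\le e^{-x-x^2/2}$ on $[0,1]$, the site is visited with probability at least
$$1-e^{-y-\sigma/2}=(1-e^{-y})+e^{-y}(1-e^{-\sigma/2}).$$
The function $1-e^{-y}-\alpha y-y(1-y)/(2e)$ is concave on $[0,1]$ and vanishes at both ends. So the first term is at least $\alpha y+y(1-y)/7$. The second is at least $e^{-1}(1-e^{-1/2})\sigma\ge\sigma/7$. Sum over the sites. ∎

**Lemma 3** *For any division, one can find deterministically, in time $2^{O(w)}N^{O(1)}$, a route of value at least*
$$\mathbb E\operatorname{val}(R)+\frac1{4w}\sum_c\mathbb E\,G_c^2 .$$

PROOF. First fix $R$ and take all expectations conditional on it. The choices for different cells are then independent. Put $\pi_c=G_c/(2w)$. Let $T$ be the set of replaced cells and $R'$ the output.

For each site that $R$ visits in at least two cells, fix two such cells. Let $Z_1$ count the sites for which both fixed cells are in $T$. Let $j_a$ be the number of cells $c\in T$ with $a\in B'_c$, and put $Z_2=\sum_a\binom{j_a}2$. We claim that
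$$\operatorname{val}(R')-\operatorname{val}(R)\ge\sum_{c\in T}G_c-Z_1-Z_2.\tag{2}$$
For $c\in T$, the number $G_c$ is the exact effect of replacing $c$ alone, so we can check (2) site by site.

* A site $a$ outside $R$ contributes $j_a$ to the sum. Its actual gain is $\min(1,j_a)\ge j_a-\binom{j_a}2$.
* A site that $R$ visits in exactly one cell contributes $0$ or $-1$. It contributes $-1$ whenever it is lost.
* Any other site contributes $0$. It is counted by $Z_1$ whenever it is lost.

Two given cells $c,c'$ are both in $T$ with probability $\mathbb E\pi_c\,\mathbb E\pi_{c'}\le\frac12(\mathbb E\pi_c^2+\mathbb E\pi_{c'}^2)$. Each cell is fixed for at most $w$ sites, so $\mathbb EZ_1\le\frac w2\sum_c\mathbb E\pi_c^2$.

By independence, the Cauchy–Schwarz inequality and $\sum_cx_c(a)\le1$,
$$\mathbb E\binom{j_a}2\le\frac12\Bigl(\sum_c\mathbb E[\pi_c\mathbf 1_{a\in B_c}]\Bigr)^2\le\frac12\sum_c\mathbb E[\pi_c^2\mathbf 1_{a\in B_c}].$$
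Hence also $\mathbb EZ_2\le\frac w2\sum_c\mathbb E\pi_c^2$. Since $\pi_cG_c-w\pi_c^2=G_c^2/(4w)$, inequality (2) gives
$$\mathbb E[\operatorname{val}(R')\mid R]\ge\Phi(R):=\operatorname{val}(R)+\frac1{4w}\sum_c\mathbb E[G_c^2\mid R].$$

To derandomize, fix the routes $A_F$ one at a time without decreasing the conditional expectation of $\Phi$. These expectations can be computed within the stated time. Indeed, for $c\subseteq F$, the number $G_c$ is determined by $A_F$, $B_c$ and the subset of $A_c\cup B_c$ visited in the other frames. There are polynomially many pairs $(A_F,B_c)$. For each pair, the distribution of that subset has at most $2^{2w}$ outcomes and is computed by adding one frame at a time.

Once $R$ is fixed, the final contents of the cells are independent and have explicit distributions. Fix them one at a time without decreasing the conditional expectation of $\operatorname{val}(R')$. ∎

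We now bound $\sum_c\mathbb EG_c^2$ from below. For a cell $c$ in a frame $F$, let $U_F$ be the set of sites on no $A_{F'}$ with $F'\ne F$, and put
$$X_c=|B_c\cap U_F|-|A_c\cap U_F|.$$
Exchanging $A_c$ and $B_c$ shows that $X_c$ is symmetric about zero. Its positive part therefore satisfies $\mathbb E(X_c^+)^2=\frac12\mathbb EX_c^2$.

The vector $\mathbf 1_{B_c}-\mathbf 1_{A_c}$ is independent of $U_F$ and has second-moment matrix $2\kappa_c$. Also,
$$\Pr[a,b\in U_F]=\prod_{F'\ne F}\bigl((1-x_{F'}(a))(1-x_{F'}(b))+\kappa_{F'}(a,b)\bigr).$$
Expanding the product gives a form of the Hoeffding decomposition:
$$\mathbb EX_c^2=2\sum_{\mathcal J}\ \sum_{a,b}\rho_{F,\mathcal J}(a)\rho_{F,\mathcal J}(b)\,\kappa_c(a,b)\prod_{F'\in\mathcal J}\kappa_{F'}(a,b).\tag{3}$$
Here $\mathcal J$ ranges over the sets of frames not containing $F$, and
$$\rho_{F,\mathcal J}(a)=\prod_{F'\notin\mathcal J\cup\{F\}}(1-x_{F'}(a))\in[0,1].$$

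Entrywise products of positive semidefinite matrices are positive semidefinite. So each inner sum in (3) is nonnegative, and so is its part over $H\times H$, for any $H\subseteq S$. *For a lower bound we may therefore discard any of the sets $\mathcal J$, and in the remaining sums discard all pairs in $H\times H$.*

We need two more observations. For $0<\theta\le1/2$, let $H_\theta$ be the set of sites $a$ with $x_F(a)>\theta$ for some frame $F$. Such sites have $\sigma(a)>\theta^2$. Using $1-x\ge4^{-x}$ on $[0,1/2]$, we get
$$|H_\theta|\le\Delta/\theta^2,\qquad\rho_{F,\mathcal J}(a)\ge1/4\quad\text{for }a\notin H_\theta.\tag{4}$$
Next, $d(a,b)\le(\sigma(a)+\sigma(b))/2$. Hence every symmetric nonnegative matrix $K$ with row sums at most $u$ satisfies
$$\sum_{a,b}K(a,b)d(a,b)\le u\Delta.\tag{5}$$

**Lemma 4** *For the coarse division, $\sum_F\mathbb EG_F^2\ge(M-41W\Delta)/16$.*

PROOF. Here $G_F=X_F^+$. Keeping only the sets $\mathcal J=\{F'\}$ in (3), we obtain
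$$\sum_F\mathbb EG_F^2\ge\sum_{F\ne F'}\sum_{a,b}\rho_{F,\{F'\}}(a)\rho_{F,\{F'\}}(b)\,(\kappa_F\kappa_{F'})(a,b),$$
where the pairs of frames are ordered. Entrywise,
$$\kappa_F\kappa_{F'}\ge p_Fp_{F'}-p_Fd_{F'}-d_Fp_{F'}.$$
By (P3), $\sum_bp_F(a,b)\le Wx_F(a)$, so $p$ has row sums at most $W$. By (5), the negative terms total at most $2W\Delta$ in absolute value.

By (4), the positive terms total at least
$$\frac1{16}\sum_{a,b\notin H_{1/2}}\Bigl(p(a,b)^2-\sum_Fp_F(a,b)^2\Bigr).$$
Pairs that meet $H_{1/2}$ contribute at most $2W|H_{1/2}|\le8W\Delta$ to $M$. Moreover,
$$\sum_{F,a,b}p_F(a,b)^2\le\sum_{F,a}x_F(a)\cdot Wx_F(a)\le W\Delta.$$
The whole sum is thus at least $(M-9W\Delta)/16-2W\Delta$. ∎

**Lemma 5** *For every integer $w\ge2k$ and every $0<\theta\le1/2$, some fine division with parameter $w$ satisfies*
$$\sum_c\mathbb EG_c^2\ge\frac V{64}-\frac{\Delta}{32\theta^2}-\frac{\theta M}4-3w\Delta-\frac{8k^2V}w .$$

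PROOF. Each moment is marginal for exactly $2k$ of the $w$ grids. So we can choose a grid with
$$\sum_c\mathbb E|B_c\setminus B'_c|\le2kV/w.$$

For $c\subseteq F$, put $Y_c=|B_c\setminus B'_c|+|B_c\cap A_F|$. Removing $A_c$ from $R$ loses exactly $|A_c\cap U_F|$ sites, since $A_F$ is simple. Inserting $B'_c$ then gains at least $|B_c\cap U_F|-Y_c$ sites. Thus $X_c^+\le G_c+Y_c$, which implies
$$\mathbb EG_c^2\ge\tfrac14\mathbb EX_c^2-\mathbb EY_c^2.\tag{6}$$
By (P3), the two summands of $Y_c$ are at most $2k$ and $w$. Therefore $Y_c^2\le4k|B_c\setminus B'_c|+2w|B_c\cap A_F|$. As $\sum_F\sum_{c\subseteq F}\mathbb E|B_c\cap A_F|=\sum_a\sigma(a)$, we get
$$\sum_c\mathbb EY_c^2\le8k^2V/w+2w\Delta.\tag{7}$$

Now sum (3) over the cells. Keep only the sets $\mathcal J=\{F',F''\}$ of size two and the pairs $(a,b)\notin H_\theta\times H_\theta$. Absorb the factor 2 by ordering $(F',F'')$. Entrywise,
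$$\kappa_c\kappa_{F'}\kappa_{F''}\ge p_cp_{F'}p_{F''}-d_cp_{F'}p_{F''}-d_cd_{F'}d_{F''}-p_c(d_{F'}p_{F''}+p_{F'}d_{F''}).$$

Put $\tilde p=\sum_cp_c$ and $\tilde d=\sum_cd_c$. Both matrices have row sums at most $w$, and $\tilde d\le d$ entrywise. Every retained pair has a member outside $H_\theta$, so it satisfies $d(a,b)\le\theta$. Using (5) and $p,d\le1$, we see that the negative terms total, in absolute value, at most
$$\sum_{(a,b)\notin H_\theta\times H_\theta}\bigl(\tilde dp^2+\tilde dd^2+2\tilde ppd\bigr)(a,b)\le\theta M+3w\Delta .$$

Among the positive terms, keep only those with $a=b\notin H_\theta$. By (4), such a site contributes at least
$$\frac1{16}\sum_{F,F',F''\text{ distinct}}x_F(a)x_{F'}(a)x_{F''}(a)\ge\frac{y(a)^3-3\sigma(a)}{16}.$$
Since $y^3\ge y-2y(1-y)$, these contributions total at least $(V-3\Delta-|H_\theta|)/16\ge(V-2\Delta/\theta^2)/16$. Hence
$$\sum_c\mathbb EX_c^2\ge\frac V{16}-\frac\Delta{8\theta^2}-\theta M-3w\Delta .$$
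Combine this with (6) and (7). ∎

The last lemma deals with closed tours and roots.

**Lemma 6** *Let $0<\delta<1$. An algorithm with guarantee $\gamma$ for unrooted path-TDO yields guarantee $\gamma-\delta$ for path- and cycle-TDO with a fixed number $\nu\ge0$ of roots, in additional time $2^{O(k/\delta)}N^{O(1)}$.*

PROOF. Put $r=\lceil(\nu+1)k/\delta\rceil$. Let $\mathrm{OPT}'\le\mathrm{OPT}$ be the optimum of the variant. If $\mathrm{OPT}'\le r$, Lemma 1 finds it.

Otherwise $t\ge r\ge(\nu+1)k$. Take a simple route with at least $\gamma\,\mathrm{OPT}$ visits and delete its visits in $[0,\nu k)$ and $(t-k,t]$. Insert the roots at moments $0,k,\dots,(\nu-1)k$, and return to the first site if required. This is feasible by (P2). By (P3), it loses at most $(\nu+1)k\le\delta\,\mathrm{OPT}'$ sites.

Run both methods and return the better feasible tour. ∎

**Theorem 7** *For $0<\varepsilon\le1$, path- and cycle-TDO, unrooted or with a fixed number of roots, have deterministic $(\frac e{e-1}+\varepsilon)$-approximation algorithms running in time $2^{O(k/\varepsilon)}N^{O(1)}$.*

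PROOF. Put $\delta=\varepsilon/10$ and run *Relax*$(\lceil k/\delta\rceil)$. Fix the routes $A_F$ one at a time without decreasing the conditional expectation of $\operatorname{val}(R)$. By (1) and Lemma 2, this has guarantee $\alpha(1-\delta)$. Lemma 6 gives guarantee $\alpha-2\delta$ for all the variants, and $1/(\alpha-2\delta)\le1/\alpha+\varepsilon$. ∎

**Theorem 8** *Path- and cycle-TDO, unrooted or with a fixed number of roots, have deterministic algorithms with guarantee*
$$1-\frac1e+\frac{2^{-41}}{k^2}$$
*running in time $2^{O(k^3)}N^{O(1)}$.*

PROOF. Run *SwitchPath*, and put $\eta=k/W=2^{-39}/k^2$. We show that the output has value at least $(\alpha+\eta)V$. By Lemmas 2 and 3, each division yields value at least
$$\alpha V+\frac\Delta7+\frac1{4w}\sum_c\mathbb EG_c^2.$$

*Case 1: $\Delta\ge8\eta V$.* The second term is at least $\eta V$.

*Case 2: $\Delta<8\eta V$ and $M\ge512kV$.* Here $W\Delta<8kV$. By Lemma 4, the third term for the coarse division is at least
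$$\frac{(512-328)kV}{64W}\ge\eta V.$$

*Case 3: $\Delta<8\eta V$ and $M<512kV$.* Apply Lemma 5 with $w=2^{12}k^2$ and $\theta=2^{-16}/k$. Each of the four subtracted terms is at most $V/512$. So some fine division has $\sum_c\mathbb EG_c^2\ge V/128$. Its third term is at least $2^{-21}V/k^2\ge\eta V$.

By (1), the guarantee is at least
$$(\alpha+\eta)(1-\eta)=\alpha+\eta/e-\eta^2\ge\alpha+\eta/3.$$
Lemma 6 with $\delta=\eta/12$ gives $\alpha+\eta/4$ for all the variants. The running time follows from that of *Relax* and from Lemmas 3 and 6. ∎

The table of travel times can be dispensed with, at the price of a larger exponent.

**Corollary 9** *Suppose that, instead of a table, a polynomial-time subroutine returns the earliest arrival at $b$ by a leg leaving $a$ at moment $\tau$ or later. Then the guarantees of Theorems 7 and 8 hold in time $n^{O(k/\varepsilon)}$ and $n^{O(k^3)}$, respectively, times a polynomial in the input length. In particular, this applies to classical directed or undirected orienteering with rational distances in $[1,k]$.*

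PROOF. We may assume $t<kn$, since otherwise a closed tour can visit all sites. Dijkstra's algorithm computes earliest arrivals over several legs. In each frame, list all sequences of at most $W$ distinct sites, schedule each as early as possible, and keep those that fit. Every simple route in the frame is represented, so the linear program can be solved explicitly. The same enumeration replaces Lemma 1 in Lemma 6. All other steps are unchanged. ∎

## 5 Lower bounds

We use the following standard consequence of the hardness of 3SAT-5 [9] and the parallel repetition theorem [17].

*There is a constant $\beta>0$ such that the following problem is NP-hard for every fixed integer $r\ge1$. The input is a simple bipartite graph with all left degrees $3^r$ and all right degrees $5^r$, and a map $\pi_f:[7^r]\to[2^r]$ for each edge $f$. A labeling of the vertices satisfies $f$ if $\pi_f$ maps its left label to its right label. One must distinguish instances in which some labeling satisfies all edges from those in which every labeling satisfies at most a $2^{-\beta r}$ fraction.*

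The next lemma is a version of Feige's reduction [9]. We include the proof because we need the bound on $h$ and the dependence on $\lambda$.

**Lemma 10** *For every fixed integer $D\ge2$ there are constants $q$ and $h\le D^{O(1)}$ for which the following problem is NP-hard. The input is a universe $U$ of size $mq$ and $m$ groups of $h$ subsets. Each subset has size $q$, and each element lies in at most $Dh$ subsets. One must distinguish two cases.*

*YES: Some choice of one set from each group partitions $U$.*

*NO: For all numbers $y_A\ge0$ with sum at most 1 in each group, writing their total as $\lambda m$,*
$$\sum_{u\in U}\Bigl(1-\prod_{A\ni u}(1-y_A)\Bigr)\le\Bigl(1-e^{-\lambda}+\frac2D\Bigr)|U|.\tag{8}$$

PROOF. Take $r=\lceil3\beta^{-1}\log_2D\rceil$ and $h=7^r$. An element of $U$ consists of a right vertex $v$, a sequence $f_1,\dots,f_D$ of edges at $v$, possibly with repetitions, and a function $z:[2^r]\to[D]$.

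The groups correspond to the $m$ left vertices. For a left vertex $i$ and a label $\omega$, the set $A_{i,\omega}$ contains an element if, for some $j$, the edge $f_j$ is incident with $i$ and $z(\pi_{f_j}(\omega))=j$. Sets with different indices are regarded as different. Since the graph is simple, there is at most one such $j$. Counting gives
$$|A_{i,\omega}|=q:=3^r5^{r(D-1)}D^{2^r},\qquad |U|=mq.$$
An element lies in sets of at most $D$ groups.

Suppose that a labeling satisfies all edges. Its sets cover every element, as one sees by taking $j$ to be the value of $z$ at the label of $v$. By their sizes, they partition $U$.

In the other case, fix labels for a fraction $\lambda'$ of the left vertices, and choose an element uniformly at random. For $j\ne j'$, consider the event that $f_j$ and $f_{j'}$ both have labeled left ends and project these labels to the same value. It has probability at most $2^{-\beta r}$. Otherwise, labeling each right vertex by the projection along a random incident edge would satisfy more than that fraction of the edges in expectation. So all the projections are distinct, except with probability at most $D^22^{-\beta r}\le1/D$.

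If they are distinct and $s$ of the $D$ edges have labeled left ends, then the element is covered with probability $1-(1-1/D)^s$ over $z$. By regularity, $\mathbb Es=\lambda'D$. Using concavity and $(1-1/D)^{D-1}\ge1/e$, we find that the covered fraction of $U$ is at most
$$1-(1-1/D)^{\lambda'D}+1/D\le1-e^{-\lambda'}+2/D.$$

Finally, choose at most one set independently in each group, taking $A$ with probability $y_A$. Within a group, $\prod(1-y_A)\ge1-\sum y_A$. So the left side of (8) is at most the expected number of covered elements. Since $\mathbb E\lambda'=\lambda$, concavity gives (8). ∎

**Theorem 11** *The following hold for path- and cycle-TDO, even when the moments are integers and every travel time is 1 or $k$.*

*(a) For every $\varepsilon>0$ there is a constant $k$ for which guarantee $1-1/e+\varepsilon$ is NP-hard.*

*(b) There is an absolute constant $C$ such that, for every fixed $k\ge2$, no polynomial-time algorithm has guarantee $1-1/e+C(\log k)/k$ unless NP ⊆ BPP.*

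PROOF. Take an instance from Lemma 10 and a set $Q$ of constant size. The sites are the pairs in $U\times Q$. Put $\ell=q|Q|$, so that $n=m\ell$. Our choices will ensure $\ell\ge2k$.

The moments are $0,\dots,n-1$. Split them into $m$ consecutive *phases* of $\ell$ moments, one for each group. Each set $A$ gets a *track*, which is a bijection from the moments of its phase to $A\times Q$. Put $l(a,b,\tau)=1$ if some track is at $a$ at moment $\tau$ and at $b$ at moment $\tau+1$. Call these legs *short*. All other legs are *long* and take time $k$.

In the YES case, follow the tracks of the partition. Use a long leg at each change of phase and one to return to the start. This closed tour has value at least
$$n-mk=(1-k/\ell)n.\tag{9}$$

For the NO case, define a *plan* to be an assignment of tracks to some of the moments, in which a moment can only receive a track of its own phase. Unassigned moments are *idle*. Let $\operatorname{cov}(g)$ be the number of distinct sites that the tracks of a plan $g$ occupy at their assigned moments.

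A tour gives a plan $g$: to the arrival moment of each short leg, assign a track containing that leg. There are at most $n/k$ long legs, so the value of the tour is at most
$$\operatorname{cov}(g)+n/k+1.\tag{10}$$

*(a)* Take $D$ large in terms of $\varepsilon$. Color the sets greedily with $\chi=qDh+1$ colors, so that intersecting sets have different colors. Let $Q$ consist of the vectors in $[P]^\chi$ with distinct coordinates, and put $k=\ell/P$. Choose the constant $P\ge D$ so large that $|Q|\ge(1-1/D)P^\chi$ and $k\ge D$.

The track of $A$ lists its sites $(u,\mathbf v)$ in nondecreasing order of the coordinate $v_{\operatorname{col}(A)}$. Each phase then splits into $P$ *rounds* of $k$ moments, one for each value of that coordinate.

Within one round, different tracks have no site in common, because the coordinates of $\mathbf v$ are distinct. Also, no long leg fits between two moments of one round. So the plan of a tour uses at most one track in each round.

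Let $y_A$ be the fraction of the rounds of its phase in which the track of $A$ is used. The sets containing a given $u$ have distinct colors. Hence the plan covers at most $P^\chi(1-\prod_{A\ni u}(1-y_A))$ sites of the form $(u,\mathbf v)$. In the NO case, (8) gives
$$\operatorname{cov}(g)\le(\alpha+2/D)|U|P^\chi\le(\alpha+O(1/D))n.$$
By (10), every tour then has value at most $(\alpha+O(1/D))n$. By (9), the optimum in the YES case is at least $(1-1/D)n$. This proves (a).

*(b)* Take $D=k$, and choose $Q$ so that $\ell\ge10k^3(kh)^2$. Let the tracks be independent uniformly random bijections. In the YES case, (9) is always at least $(1-1/k)n$. We show that in the NO case, for large $n$, the optimum is at most $(\alpha+O((\log k)/k))n$ with probability at least $0.8$.

A *clash* is a pair of occurrences of one site on two tracks, at moments less than $k$ apart. The expected number of clashes is at most
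$$n\cdot\frac{(kh)^2}2\cdot\frac{2k}\ell\le\frac n{10k^2}.$$
With probability at least $0.9$, there are thus at most $n/k^2$ clashes.

A *run* of a plan is a maximal interval of moments assigned to the same track. Suppose that two consecutive runs in the plan of a tour are separated by fewer than $k$ idle moments. Then the traveler takes no long leg between them, and so stays at one site. The arrival at that site and the departure from it form a clash. Different pairs of consecutive runs give different clashes. So if there are at most $n/k^2$ clashes, the plan of a tour with $\mu n$ idle moments has at most
$$1+\frac{\mu n}k+\frac n{k^2}\le\varphi n\quad\text{runs, where}\quad\varphi=\frac\mu k+\frac2{k^2}\le1.$$

Fix $\mu$, and consider all plans with $\mu n$ idle moments and at most $\varphi n$ runs. We name tracks by their sets, so this family does not depend on the random bijections. A plan is determined by the first moments, last moments and sets of its runs. Since $\varphi\ge2/k^2$ and $h\le k^{O(1)}$, the family has at most
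$$(e/\varphi)^{2\varphi n}h^{\varphi n}\le\exp(C_0\varphi n\ln k)$$
members, for an absolute constant $C_0$.

Fix a plan $g$ in this family. Let $y_A$ be the fraction of the moments of its phase assigned to $A$, so that $\sum_Ay_A=(1-\mu)m$. The track of $A$ covers a given site of $A\times Q$ with probability $y_A$, independently of the other tracks. By (8),
$$\mathbb E\operatorname{cov}(g)\le(1-e^{\mu-1}+2/k)n\le(\alpha-\mu/e+2/k)n.$$

Reveal the sites at the assigned moments one at a time. Two possible outcomes of a step can be coupled by transposing two sites on one track, which changes $\operatorname{cov}(g)$ by at most 1. There are at most $n$ steps, so Azuma's inequality gives
$$\Pr[\operatorname{cov}(g)>\mathbb E\operatorname{cov}(g)+\xi n]\le e^{-\xi^2n/2}.$$

Take $\xi=\sqrt{2(C_0+1)\varphi\ln k}$. Summed over all plans in the family and all values of $\mu$, the failure probability is at most $(n+1)e^{-n/k^2}$, which is below $0.1$ for large $n$. By the inequality of arithmetic and geometric means,
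$$\xi\le O\Bigl(\sqrt{\mu(\ln k)/k}\Bigr)+O\bigl(\sqrt{\ln k}/k\bigr)\le\frac\mu e+O\Bigl(\frac{\log k}k\Bigr).$$
The terms in $\mu$ cancel. By (10), with probability at least $0.8$, every tour has value at most $(\alpha+O((\log k)/k))n$.

For a sufficiently large $C$, an algorithm as in (b) would therefore distinguish the two cases of Lemma 10 with bounded error. ∎

## 6 Final remarks

Theorem 11 does not depend on repeated sites. Replace each travel time by the duration of the fastest connection, with waiting and detours included. The optimum is unchanged, the travel times lie in $\{1,\dots,k\}$, and a direct leg is never slower than a detour. So the lower bounds also hold for such instances when repetitions are forbidden.

We have not optimized the constants in Theorem 8, and its algorithm is not practical. Its role is to show that $1-1/e$ can be exceeded by an inverse polynomial in $k$. Assuming NP ⊄ BPP, the best possible excess lies between $\Omega(1/k^2)$ and $O((\log k)/k)$. Its exact order remains open.
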